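# How Far Can Split-and-Conquer Voting Relax the Irrepresentable Condition? A Sharp Threshold for Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The split-and-conquer method of Chen and Xie (2012) fits a penalized regression on each of $K$ subsets of size $m$ and keeps the variables that receive more than $w$ votes. For the $L_1$ penalty, its theory assumes an irrepresentable condition. How much of this condition is needed? We study linear and logistic models in which $p$, $m$ and $K$ grow as powers of $n$. The covariates are Gaussian, with a well-conditioned correlation matrix whose inverse $\Theta$ has uniformly summable rows. Let
$$R=\max_j\Big(\sum_{l\ne j}|\Theta_{jl}|-\Theta_{jj}\Big)_+\Big/\sqrt{\Theta_{jj}}.$$
If $K/(K-w)$ exceeds $\max(p/m,1)^{R^2}$ by a power of $n$, suitably tuned voting is model selection consistent under sparsity and signal strength conditions. If it falls short by a power of $n$, voting fails at some sparse model with strong signals, for all deterministic, polynomially small tuning parameters. In the linear model, this failure extends to data-driven tuning in the same range. There, with deterministic tuning, no rule based on the signed supports improves on the threshold of the unanimous vote. For $p\ge n$, a single split can therefore tolerate $R^2$ up to $\log n/\log p$ and no further, whereas polynomially many repeated splits can tolerate any fixed $R$.

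**Keywords:** Generalized linear models, Irrepresentable condition, LASSO, Lower bounds, Voting

## 1 Introduction

Suppose that $n$ independent observations follow a linear or logistic model
$$E(y_i\mid x_i)=b'(x_i^\top\beta^0),\qquad x_i\sim N(0,\Sigma),$$
where $\beta^0\in\mathbb R^p$ is sparse. The goal is to find $\mathcal A=\{j:\beta_j^0\neq0\}$. Write $\mathcal B$ for its complement, the set of noise variables. A single LASSO fit can succeed essentially only under the irrepresentable condition
$$\|\Sigma_{\mathcal{BA}}\Sigma_{\mathcal{AA}}^{-1}\operatorname{sgn}(\beta^0_{\mathcal A})\|_\infty\le1;$$
see Zhao and Yu (2006) and Wainwright (2009) for the linear model.

Chen and Xie (2012) divide the data into $K=O(n^\delta)$ subsets and retain a variable when more than $w$ of the subset fits select it. For the $L_1$ penalty, their Condition 3 imposes a strict irrepresentable condition on every subset. Under their conditions, the limiting model does not depend on $w$, and they use $w=K/2$ in practice. They also argue that voting resists false selections. Their consistency theorem cannot show such a gain, because its assumptions make each subset fit consistent on its own.

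We ask how far that theorem can be extended to designs on which the individual fits are inconsistent. Under the Gaussian design conditions of Appendix A, the answer depends on the number $R$ above, which measures the failure of $\Sigma^{-1}$ to be diagonally dominant. For subsets of size $m\ll p$, the boundary between consistency and inconsistency over a class of sparse models is
$$\log\frac{K}{K-w}=R^2\log\frac pm. \tag{1}$$
Thus a simple majority tolerates no fixed $R>0$, while a nearly unanimous vote does.

The mechanism is as follows. A noise variable that violates the irrepresentable condition is omitted from a fit only when a normal variable exceeds about $Rt$, where $1/t$ is the length of the LASSO dual vector. One would like to make $t$ small by lowering the tuning parameter. But the $p$ dual constraints force $t^2\ge(2-o(1))\log(p/m)$, whatever the tuning. An omission therefore has probability at most about $(m/p)^{R^2}$. We show that this exponent can be approached while every fit retains every true variable.

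The closest earlier work is that of Bach (2008, 2009), who introduced the intersection of LASSO supports as a way to avoid the irrepresentable condition. Bach (2009, Section 3.2) treats disjoint pieces of the data, but requires each piece to have a design of full column rank. His high-dimensional result concerns a two-step procedure. Wang et al. (2014) analyze majority voting with $p>n$, assuming the strong irrepresentable condition on each subset for the LASSO. Other remedies change the fit or use the sizes of its coefficients. They include random penalty weights (Meinshausen and Bühlmann, 2010), perturbed designs (Nouraie et al., 2026), and thresholding or refitting (Meinshausen and Yu, 2009; Javanmard and Montanari, 2013). Our results concern votes of unmodified LASSO fits and allow $p\gg n$. We know of no earlier proof of either side of (1).

Section 2 describes the procedure. Section 3 states the consistency theorem, the lower bounds and the resulting threshold. Section 4 works out a standard example, and Section 5 discusses limitations. Conditions and proofs are in the Appendix.

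## 2 Split-and-conquer for $L_1$ penalized regressions

We take $b(u)=u^2/2$ with $N(0,1)$ errors in the linear model, and $b(u)=\log(1+e^u)$ in the logistic model. Put
$$s=|\mathcal A|,\qquad \beta_{\min}=\min_{l\in\mathcal A}|\beta^0_l|,\qquad \sigma^2=E\,b''(x_i^\top\beta^0).$$
For subsets $I_1,\dots,I_K$ of size $m$, with data $(X_k,y_k)$, let
$$\hat\beta_k\in\operatorname*{argmin}_\beta\ \frac1m\sum_{i\in I_k}\{b(x_i^\top\beta)-y_ix_i^\top\beta\}+\lambda_k\|\beta\|_1 .$$
For an integer $0\le w<K$, the model selected by Chen and Xie's vote is
$$\hat{\mathcal A}^{(c)}=\Big\{j:\sum_{k=1}^K\mathbf 1(\hat\beta_{k,j}\ne0)>w\Big\}.$$
We use the scaling
$$p=n^{\alpha+o(1)},\quad m=n^{\mu+o(1)},\quad K=n^{\delta+o(1)},\quad \frac K{K-w}=n^{\nu+o(1)}, \tag{2}$$
and write $\tau_0=(\alpha-\mu)_+$. A simple majority has $\nu=0$, and the unanimous vote $w=K-1$ has $\nu=\delta$. A single split has $\mu=1-\delta$. We also allow subsets pooled from repeated random splits, in which case $\delta$ can be arbitrarily large.

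Let $\Theta=\Sigma^{-1}$. The regression of variable $j$ on all the others has coefficients $\gamma_{jl}=-\Theta_{jl}/\Theta_{jj}$ and residual standard deviation $\omega_j=\Theta_{jj}^{-1/2}$. For $j\in\mathcal B$, define
$$R_j^{\pm}=\frac1{\omega_j}\Big(\Big|\sum_{l\in\mathcal A}\gamma_{jl}\operatorname{sgn}\beta_l^0\Big|\pm\sum_{l\in\mathcal B\setminus\{j\}}|\gamma_{jl}|-1\Big)_+ ,$$
and set
$$R_+=\limsup_n\max_{j\in\mathcal B}R_j^+,\qquad R_-=\liminf_n\max_{j\in\mathcal B}R_j^-.$$
Every $R_j^\pm$ is at most
$$R(\Sigma)=\max_{j\le p}\frac{(\|\gamma_j\|_1-1)_+}{\omega_j},$$
which is the quantity in the abstract. It vanishes exactly when $\Theta$ is diagonally dominant, a property used for the LASSO by Meinshausen et al. (2007).

## 3 Theoretical results

Conditions 1–3 in Appendix A require Gaussian covariates with $\lambda_{\max}(\Sigma)$ and the absolute row sums of $\Theta$ bounded. They also require subsets with overlaps $o(m)$, sparsity $s\log n=o(m)$, and a bounded $\|\beta^0\|_2$ in the logistic model. They contain no irrepresentable condition.

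### 3.1 Model selection consistency

**Theorem 1.** *Assume Conditions 1–3 and $\tau_0R_+^2<\nu$. Fix $\tau>\tau_0$ with $\tau R_+^2<\nu$, and use a common deterministic tuning parameter*
$$\lambda=(1+o(1))\,\sigma\sqrt{2\tau\log n/m}. \tag{3}$$
*There is a constant $C_0$ such that, if $\beta_{\min}\ge C_0\sqrt{\log n/m}$, then with probability tending to one, $\hat{\mathcal A}^{(c)}=\mathcal A$ and $\operatorname{sgn}\hat\beta_{k,\mathcal A}=\operatorname{sgn}\beta^0_{\mathcal A}$ for all $k$.*

When $\tau$ is close to $\tau_0$, the level (3) is below the usual $\sigma\sqrt{2\log p/m}$. In the logistic model, $\sigma$ may be replaced by a consistent estimate from held-out observations.

For a single split of the linear model, Theorem 1 also gives oracle estimation. Let $S_k=X_k^\top X_k$. On the event in the theorem, the optimality conditions give
$$X_{k,\mathcal A}^\top y_k=(S_k\hat\beta_k)_{\mathcal A}+m\lambda\operatorname{sgn}\hat\beta_{k,\mathcal A}.$$
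The summaries $(\hat\beta_k,S_k)$ therefore determine the full-data least squares estimator on the true model exactly.

### 3.2 Lower bounds

The next theorem shows that lowering the tuning parameter further does not help.

**Theorem 2.** *Assume Conditions 1–3 and $\tau_0R_-^2>\nu$. Let all $\lambda_k$ lie in $(0,\Lambda]$, where $\Lambda=\Lambda_n$ is deterministic. Then $P(\hat{\mathcal A}^{(c)}\cap\mathcal B\neq\emptyset)\to1$ in each of the following cases.*

*(i) The model is linear, $\Lambda\sqrt s\le1$, and $\beta_{\min}\ge C_1(\Lambda+\sqrt{\log n/m})$ for a sufficiently large constant $C_1$. The $\lambda_k$ may be arbitrary functions of the entire data.*

*(ii) The model is logistic, the $\lambda_k$ are deterministic, and $\beta_{\min}\ge n^c(\Lambda+m^{-1/2})$ for some $c>0$.*

One might hope to do better by examining which variables are selected together, or by using the design. In the linear model this is impossible. Let
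$$T=\big(X,\ \{\operatorname{sgn}\hat\beta_k,\ y_k-X_k\hat\beta_k\}_{k\le K}\big)$$
consist of the whole design, all signed supports and all residual vectors.

**Theorem 3.** *Assume the setting of Theorem 2(i), with deterministic $\lambda_k$ and $\tau_0R_-^2>\delta$. There are $j=j_n\in\mathcal B$ and $u=u_n\in\{-1,1\}$ such that the laws of $T$ under $\beta^0$ and $\beta^1=\beta^0+uHe_j$ have total variation distance tending to zero, uniformly in $H>0$. Hence every rule $\hat{\mathcal A}(T)$, even one that knows $\Sigma$, satisfies*
$$P_{\beta^0}(\hat{\mathcal A}\ne\mathcal A)+P_{\beta^1}(\hat{\mathcal A}\ne\mathcal A\cup\{j\})\ge1-o(1).$$

### 3.3 The sharp threshold

Suppose first that the noise variables are conditionally independent given the true ones. Then $R_j^+=R_j^-$, and Theorems 1 and 2 have the same boundary at the given $\beta^0$. For $\tau_0>0$, voting replaces the bound $1$ on $|\Sigma_{j\mathcal A}\Sigma_{\mathcal{AA}}^{-1}\operatorname{sgn}\beta^0_{\mathcal A}|$ by
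$$1+\omega_j\sqrt{\nu/\tau_0}.$$

Without conditional independence, the theorems match over a class of models. Let $\mathcal P_n$ consist of the nonzero vectors with $\|\beta\|_2\le1$ and at most $s_n$ nonzero entries, each of magnitude at least $d_n$. Here
$$s_n\to\infty,\qquad s_n\log n=o(m),\qquad \sqrt{\log n/m}\ll d_n\ll1 .$$
Condition 4 asks that the rows of $\Theta$ be uniformly summable.

**Corollary 1.** *Assume Conditions 1, 2 and 4, and suppose $R(\Sigma)\to R$.*

*(i) If $\tau_0R^2<\nu$, voting with (3), for any $\tau>\tau_0$ with $\tau R^2<\nu$, is consistent along every sequence $\beta^0\in\mathcal P_n$.*

*(ii) If $\tau_0R^2>\nu$, there is a sequence $\beta^0\in\mathcal P_n$ along which $P(\hat{\mathcal A}^{(c)}=\mathcal A)\to0$, for every $c>0$ and all deterministic $\lambda_k\in(0,n^{-c}]$. In the linear model, the $\lambda_k$ may depend on the data.*

*(iii) In the linear model, if $\tau_0R^2>\delta$ and the $\lambda_k\in(0,n^{-c}]$ are deterministic, every rule based on $T$ has maximum error probability at least $1/2-o(1)$ over $\mathcal P_n$.*

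The restriction to polynomially small $\lambda_k$ is also made, for the $L_1$ penalty, by Condition 4 of Chen and Xie.

For a single split and a unanimous vote, the boundary is
$$R^2(\alpha+\delta-1)_+=\delta .$$
If $\alpha<1$, any $0<\delta\le1-\alpha$ removes the restriction on $R$ altogether. If $\alpha\ge1$, the supremum of the tolerated $R^2$ over all $0<\delta<1$ is $1/\alpha$. In the range $\delta\le1/5$ of Chen and Xie's oracle theorem, it is $1/(5\alpha-4)$.

### 3.4 Computing issues

For $\alpha>\mu$ and $R>0$, Corollary 1 identifies the required number of fits as $(p/m)^{R^2+o(1)}$. A single split supplies only $n/m$ fits, and repeated splitting supplies the rest.

Proposition 1 of Chen and Xie charges $m^a$ steps for a fit, with $a>1$. In this accounting, the least cost of consistent voting is
$$n^{a\mu+R^2(\alpha-\mu)+o(1)}.$$
Suppose $\alpha\ge1$ and that $s_n$ and $1/d_n$ are $n^{o(1)}$, so that any $\mu\in(0,1)$ can be used. If $R^2<a/\alpha$, some $\mu$ makes this cost smaller than the cost $n^a$ of one full-data fit. If $R^2>a/\alpha$, no $\mu$ does.

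## 4 An example

We use the design of Meinshausen and Bühlmann (2010, Section 3.2). Let $p=n$ and $\beta^0=(1,1,0,\dots,0)^\top$. The matrix $\Sigma$ is the identity, except that variable 3 has correlation $\rho$ with each of variables 1 and 2. It is positive definite for $0\le\rho<1/\sqrt2$, and the irrepresentable condition fails for $\rho>1/2$. In the latter range,
$$R_+=R_-=\frac{2\rho-1}{\sqrt{1-2\rho^2}} .$$
A single split has $\tau_0=\delta$, and $R_\pm<1$ is equivalent to $\rho<2/3$. Theorems 1 and 2 give the following conclusions for both models.

| Procedure | $1/2<\rho<2/3$ | $2/3<\rho<1/\sqrt2$ |
|---|---|---|
| One split, simple majority | Fails | Fails |
| One split, unanimous vote | Consistent | Fails |
| Repeated splits with $\delta>(1-\mu)R_+^2$, unanimous vote | Consistent | Consistent |

Here "consistent" refers to the tuning (3), and "fails" refers to all deterministic, polynomially small tuning parameters. The first two rows hold for every $\delta\in(0,1)$. In the linear model, Theorem 3 adds that for $\rho>2/3$ the signed supports from one split cannot distinguish $\beta_3=0$ from any $\beta_3>0$.

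## 5 Discussions

Voting can remove false selections that a single LASSO fit makes systematically, even when $p\gg n$. In our setting with $\alpha>\mu$, this requires a nearly unanimous vote, and (1) gives the extent of the gain.

The lower bounds concern votes and, more generally, rules based on $T$. They do not apply to methods that threshold the magnitudes of the estimates, or to concave penalties. We have not treated equality in (1), non-Gaussian designs or superpolynomial $p$. For an individual $\beta^0$ with conditionally dependent noise variables, a gap can remain between $R_-$ and $R_+$, although Corollary 1 closes it over $\mathcal P_n$.

## 6 Appendix

### 6.1 Appendix A

Throughout, $\kappa\ge1$ is fixed, while $\Sigma$ and $\beta^0$ may vary with $n$.

**Condition 1.** The $x_i$ are independent $N(0,\Sigma)$ vectors, with $\Sigma_{jj}=1$, $\lambda_{\max}(\Sigma)\le\kappa$ and $\max_j\sum_l|\Theta_{jl}|\le\kappa$.

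**Condition 2.** The scaling (2) holds with $\alpha,\delta>0$ and $0<\mu<1$. The subsets are fixed, and $\max_{k\ne k'}|I_k\cap I_{k'}|=o(m)$.

Subsets drawn independently of the data are handled by conditioning. Repeated random splits meet the overlap requirement with probability tending to one. Indeed, two subsets from different splits share $r$ or more points with probability at most $2^m(m/n)^r$, and we may take $r=\lceil m/\sqrt{\log n}\rceil$.

**Condition 3.** We have $s\ge1$ and $s\log n=o(m)$. In the logistic model, $\|\beta^0\|_2\le\kappa$.

**Condition 4.** The sum of the absolute off-diagonal entries in a row of $\Theta$, excluding the $d$ largest, tends to zero as $d\to\infty$, uniformly in the row and in $n$.

### 6.2 Appendix B

**Conventions.** Put $D=2\alpha+2\delta+1$. Call an event *typical* if it has probability $1-O(n^{-D})$, uniformly in the subsets and variables involved. We intersect at most $n^{2\alpha+2\delta+o(1)}$ such events. The positive constants $c,C$ do not depend on $n$, $C_0$ or $C_1$. All $o(1)$ bounds are deterministic and uniform in the indices.

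Condition 1 gives $\lambda_{\min}(\Sigma)\ge1/\kappa$, $1/\kappa\le\omega_j^2\le1$ and $\|\gamma_j\|_1\le\kappa$. Deleting a noise variable preserves Conditions 1–3, with $\kappa+\kappa^2$ in place of $\kappa$, by the Schur complement formula.

When working with one subset we drop $k$. Then $X$ is $m\times p$ with columns $X_j$, and $Q$ is the penalized objective. Put $\eta=X\beta^0$ and $\varepsilon=y-b'(\eta)$. We have $c\le\sigma\le1$, and Bernstein's inequality shows that typically
$$\|\varepsilon\|_2^2=(1+o(1))\sigma^2m,\qquad \|X^\top\varepsilon\|_\infty\le C\sqrt{m\log n}. \tag{4}$$

Let $\hat\beta^{(j)}$ minimize $Q$ subject to $\beta_j=0$, and define
$$\theta^{(j)}=\frac{y-b'(X\hat\beta^{(j)})}{m\lambda},\qquad W_j=X_j^\top\theta^{(j)}.$$
Since $b$ is strictly convex, $\theta^{(j)}$ is uniquely determined by $(X_{-j},y,\lambda)$. For $l\neq j$, the optimality conditions are
$$|X_l^\top\theta^{(j)}|\le1,\qquad \hat\beta_l^{(j)}X_l^\top\theta^{(j)}=|\hat\beta_l^{(j)}|. \tag{5}$$
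Together with convexity of the loss, they give, for every $\beta$,
$$Q(\beta)\ge Q(\hat\beta^{(j)})+\lambda(|\beta_j|-W_j\beta_j).$$
This has three consequences, where $\hat\beta$ is any unconstrained minimizer.

- **(a)** If $|W_j|<1$, then $\hat\beta_j=0$.
- **(b)** If $uW_j>1$ with $u=\pm1$, then $u\hat\beta_j>0$. Indeed, $\hat\beta^{(j)}$ is then not optimal, and no $\beta$ with $u\beta_j\le0$ is better.
- **(c)** If $\operatorname{sgn}(\beta_j^0)W_j\le1$, in particular if $j\in\mathcal B$, then $Q(\hat\beta^{(j)})\le Q(\beta^0)$.

Following the conditioning idea of Wainwright (2009), write $X_j=\sum_{l\ne j}\gamma_{jl}X_l+\omega_jg_j$. The vector $g_j$ is standard normal and independent of $X_{-j}$. For $j\in\mathcal B$, it is independent of $(X_{-j},y)$. Thus
$$W_j=a_j+\omega_jg_j^\top\theta^{(j)},\qquad a_j=\sum_{l\ne j}\gamma_{jl}X_l^\top\theta^{(j)},\qquad|a_j|\le\kappa. \tag{6}$$

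The first lemma is a form of restricted strong convexity (Negahban et al., 2012). Let
$$\mathcal D(h)=\frac1m\sum_i\{b(\eta_i+x_i^\top h)-b(\eta_i)-b'(\eta_i)x_i^\top h\}.$$

**Lemma 1.** *There are $c_1,c_2>0$ such that typically $\mathcal D(h)\ge c_1\min(\|h\|_2^2,\|h\|_2)$ throughout the cone $\|h\|_1\le c_2\sqrt{m/\log n}\,\|h\|_2$. In the linear model, it follows by scaling that $\|Xh\|_2^2\ge2c_1m\|h\|_2^2$ on this cone.*

**Proof.** Let $\pi_i=\min_{|u|\le1}b''(\eta_i+u)\in(0,1]$ and $\psi(u)=\min(u^2,1)$. For a unit vector $h$ and $0<r\le1$,
$$\mathcal D(rh)\ge\frac{r^2}{2}F(h),\qquad F(h)=\frac1m\sum_i\pi_i\psi(x_i^\top h).$$
By Conditions 1 and 3, each of $\pi_i$ and $|x_i^\top h|$ exceeds a positive constant with probability at least $3/4$. Hence $EF(h)\ge3c$.

Symmetrization and contraction bound the expected supremum of $EF-F$, over unit vectors in the cone, by $Cc_2\sqrt{\log(2p)/\log n}$. This is at most $c$ for small $c_2$. By the bounded differences inequality, $\inf F\ge c$ except with probability $e^{-2c^2m}$. For $r>1$, use $\mathcal D(rh)\ge r\mathcal D(h)$. ∎

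Estimation with tuning below the usual level was studied by Sun and Zhang (2013) and Bellec et al. (2018). We need the following version.

**Lemma 2.** *Use (3) with $\tau>\tau_0$. Typically, every $\beta$ with $Q(\beta)\le Q(\beta^0)$ satisfies*
$$\|\beta-\beta^0\|_2=o(1),\qquad\|b'(X\beta)-b'(\eta)\|_2=o(\sqrt m).$$

**Proof.** Put $t=\sqrt{2\tau\log n}$ and choose $\zeta\in(0,1/2)$ with $(1-2\zeta)^2\tau>\tau_0$. Define
$$f=\frac{X\beta^0}{\sqrt{\beta^{0\top}\Sigma\beta^0}},\qquad v=\frac{\Sigma\beta^0}{\sqrt{\beta^{0\top}\Sigma\beta^0}}.$$
Then $\|v\|_2^2\le\kappa$, and $X-fv^\top$ is independent of $(f,y)$. Consequently
$$X^\top\varepsilon=(f^\top\varepsilon)v+\|\varepsilon\|_2Z,\qquad Z\sim N(0,\Sigma-vv^\top).$$
By Bernstein's inequality, typically $|f^\top\varepsilon|\le C\sqrt{m\log n}$.

Let $\Delta$ be the Euclidean distance from $Z$ to the cube $\{z:\|z\|_\infty\le(1-2\zeta)t\}$. A standard normal $N$ satisfies $E(|N|-u)_+^2\le e^{-u^2/2}$ for $u\ge0$, so
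$$E\Delta^2\le p\,n^{-(1-2\zeta)^2\tau}=o(m).$$
Also, $\Delta$ is a $\sqrt\kappa$-Lipschitz function of a standard normal vector. Hence typically $\Delta=o(\sqrt m)$. With (4), this gives
$$X^\top\varepsilon/m=q_1+q_2,\qquad\|q_1\|_\infty\le(1-\zeta)\lambda,\qquad\|q_2\|_2=o(1).$$

For $h=\beta-\beta^0$, the inequality $Q(\beta)\le Q(\beta^0)$ now implies
$$\mathcal D(h)+\zeta\lambda\|h\|_1\le(\|q_2\|_2+2\lambda\sqrt s)\|h\|_2=o(1)\|h\|_2 .$$
Thus $h$ lies in the cone of Lemma 1, which yields $\|h\|_2=o(1)$ and $\mathcal D(h)=o(1)$. Finally, $0\le b''\le1$ implies $\|b'(X\beta)-b'(\eta)\|_2^2\le2m\mathcal D(h)$. ∎

**Lemma 3.** *For $l\in\mathcal A$, let $\xi=g_l-\omega_l\beta_l^0\varepsilon$. For every $v\in\mathbb R^m$,*
$$E(e^{v^\top\xi}\mid X_{-l},y)\le\exp\{(1+|\beta_l^0|^2)\|v\|_2^2/2\}.$$
*In the linear model, $\xi\sim N(0,(1+\omega_l^2|\beta^0_l|^2)I)$ independently of $(X_{-l},y)$. In both models, $\operatorname{sgn}(\beta_l^0)W_l\le1$ implies*
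$$|\beta_l^0|\,\varepsilon^\top\theta^{(l)}\le\kappa(1+\kappa+|\xi^\top\theta^{(l)}|). \tag{7}$$

**Proof.** Given $(X_{-l},y)$, the coordinates of $g_l$ are independent, with densities proportional to $e^{-V_i}$, where
$$V_i(z)=z^2/2+b(\eta_i^\circ+\omega_l\beta_l^0z)-y_i\omega_l\beta_l^0z$$
and $\eta_i^\circ$ depends only on $X_{-l}$. We have $\xi_i=V_i'(g_{l,i})$ and $V_i''\le L:=1+|\beta_l^0|^2$. Therefore
$$-V_i(z)+v_iV_i'(z)\le-V_i(z-v_i)+Lv_i^2/2.$$
Exponentiating and integrating proves the first claim.

In the linear model, $y$ is a function of $X_{-l}$ plus $\omega_l\beta_l^0g_l+\varepsilon$. The latter vector is jointly normal with $\xi$ and uncorrelated with it, and the pair is independent of $X_{-l}$. This proves the second claim. For (7), substitute $g_l=\xi+\omega_l\beta^0_l\varepsilon$ in (6). ∎

**Lemma 4.** *Fix $0<z_1<z_2$ and $\nu'>z_1^2$. Consider at least $n^{\nu'}$ jointly normal standard variables whose pairwise correlations have absolute value at most $\varrho_n\to0$. Typically, one of them lies in $(z_1\ell,z_2\ell)$, where $\ell=\sqrt{2\log n}$.*

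**Proof.** Choose $z_1<z'<z<z_2$ with $z^2<\nu'$. Form a fixed number $L$ of disjoint groups of size $\lceil n^{z^2}\rceil$. Compare each group, by Slepian's inequality, with the variables $\sqrt{\varrho_n}N_0+\sqrt{1-\varrho_n}N_i$, where the $N_i$ are independent standard normals. For large $n$, the probability that the group maximum is at most $z_1\ell$ is bounded by
$$P\{\sqrt{\varrho_n}N_0\le-(z'-z_1)\ell/2\}+\Phi(z'\ell)^{n^{z^2}}.$$
Both terms decrease faster than any power of $n$.

If all $L$ group maxima are at least $z_2\ell$, some sum of one variable from each group is at least $Lz_2\ell$. Each such sum has variance at most $L(1+L\varrho_n)$. By a union bound, this event has probability at most $n^{-L(z_2^2-z^2)+o(1)}$. Take $L$ large. ∎

**Proof of Theorem 1.** Put $t=\sqrt{2\tau\log n}$. By (c), (4) and Lemma 2, typically every $j$ with $\operatorname{sgn}(\beta_j^0)W_j\le1$ satisfies $|\beta_j^0|=o(1)$ and
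$$\|m\lambda\theta^{(j)}-\varepsilon\|_2=o(\sqrt m),\quad\|\theta^{(j)}\|_2=\frac{1+o(1)}t,\quad\varepsilon^\top\theta^{(j)}=\frac{(1+o(1))\sigma^2}\lambda. \tag{8}$$

*True variables.* Let $l\in\mathcal A$. By Lemma 3, typically
$$|\xi^\top\theta^{(l)}|\le C(1+|\beta_l^0|)\sqrt{\log n}\,\|\theta^{(l)}\|_2.$$
If $\operatorname{sgn}(\beta_l^0)W_l\le1$, then (7) and (8) give $|\beta_l^0|\le C\lambda$. This is impossible when $C_0$ is large. By (b), the sign of $\hat\beta_l$ is correct.

The same argument applies after deleting any noise variable $j$. Hence, with probability tending to one, all the fits $\hat\beta_k$ and $\hat\beta_k^{(j)}$, $j\in\mathcal B$, have the correct signs on $\mathcal A$.

*Noise variables.* Fix $j\in\mathcal B$. Write $W_k,a_k,\theta_k$ for the quantities in (6) on subset $k$, extending $\theta_k$ by zeros to $\mathbb R^n$. Let $g\in\mathbb R^n$ be the full-data vector $g_j$. With probability tending to one, simultaneously for all $j\in\mathcal B$ and $k\ne k'$,
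$$\|\theta_k\|_2=\frac{1+o(1)}t,\qquad|\theta_k^\top\theta_{k'}|=o(t^{-2}),\qquad r_k:=\frac{(|a_k|-1)_+}{\omega_j}\le R_++o(1). \tag{9}$$
The first statement is in (8). The second follows from (8) and the typical bound
$$\sum_{i\in I_k\cap I_{k'}}\varepsilon_i^2\le C(|I_k\cap I_{k'}|+\log n)=o(m).$$
The third follows from (5), (6) and the signs just established.

For a given $j$, the event (9) depends only on the full-data pair $(X_{-j},y)$. Condition on this pair and assume (9). Choose $u_k=\pm1$ with $u_ka_k=|a_k|$, and set $Z_k=-u_kg^\top\theta_k/\|\theta_k\|_2$. These are jointly normal standard variables with correlations $o(1)$, and
$$u_kW_k=|a_k|-\omega_j\|\theta_k\|_2Z_k.$$
Since $|a_k|-\omega_jr_k=\min(|a_k|,1)$ and $\omega_j\le1$, (a) gives
$$r_k<\|\theta_k\|_2Z_k<r_k+1\quad\Longrightarrow\quad\hat\beta_{k,j}=0. \tag{10}$$

Choose $\zeta\in(0,1/4)$ and $\nu'$ with $\tau(R_++3\zeta)^2<\nu'<\nu$. Form $K-w$ disjoint batches of $\lfloor K/(K-w)\rfloor$ subsets each. In any batch, the pigeonhole principle gives at least $n^{\nu'}$ indices whose $r_k$ lie in a common interval $[i\zeta,(i+1)\zeta)$, with $0\le i\zeta\le R_++\zeta$. By Lemma 4, except with conditional probability $O(n^{-D})$, one of these indices has
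$$(i+2)\zeta<Z_k/t<(i+3)\zeta.$$
By (9), it satisfies (10) for large $n$.

A union bound over the batches and over $j$ shows that, with probability tending to one, every noise variable is omitted at least $K-w$ times. It then has at most $w$ votes. ∎

The lower bounds need three more lemmas. The first is a version, with an explicit constant, of the inradius bound for Gaussian polytopes that goes back to Gluskin (1989).

**Lemma 5.** *Let $0<\tau<\tau_0$ and $t=\sqrt{2\tau\log n}$. For each $j$, typically*
$$\{\theta\in\mathbb R^m:\|X_{-j}^\top\theta\|_\infty\le1\}\subset\{\theta:\|\theta\|_2\le1/t\}.$$

**Proof.** Choose $\zeta\in(0,1)$ with $\tau/(1-\zeta)^4<\alpha-\mu$. By restricted invertibility (Spielman and Srivastava, 2012), a $q\times q$ correlation matrix with largest eigenvalue at most $\kappa$ has a principal submatrix of order at least $\lfloor\zeta^2q/\kappa\rfloor$ whose eigenvalues are at least $(1-\zeta)^2$. Let $J$ index such a submatrix of $\Sigma_{-j,-j}$.

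For a fixed unit vector $\theta$, we have $X_J^\top\theta\sim N(0,\Sigma_{JJ})$. Anderson's inequality gives
$$P\Big(\|X_J^\top\theta\|_\infty\le\frac t{1-\zeta}\Big)\le P\Big(|N|\le\frac t{(1-\zeta)^2}\Big)^{|J|}\le e^{-mn^c}.$$
Apply this to a $1/n$-net of the unit sphere with at most $(3n)^m$ points. Typically all columns have length at most $2\sqrt m$. It follows that every unit $\theta$ has
$$\|X_{-j}^\top\theta\|_\infty\ge t/(1-\zeta)-2\sqrt m/n\ge t.\qquad∎$$

In the linear model, (5) says that $\theta^{(j)}$ is the Euclidean projection of $y/(m\lambda)$ onto the polytope in Lemma 5. The next lemma shows that searching over all $\lambda$ does not change the relevant tail exponent.

**Lemma 6.** *Fix $y$ and a closed convex set contained in the ball of radius $1/t$ about zero. Let $\theta(\lambda)$ be the projection of $y/(m\lambda)$ onto this set. For standard normal $g$ and $x\ge0$,*
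$$P\Big(\sup_{\lambda>0}g^\top\theta(\lambda)\ge\frac{1+x}t\Big)\le e^{-x^2/2}.$$

**Proof.** Let $\lambda>\tilde\lambda$, with projections $\theta$ and $\tilde\theta$. Adding the inequalities
$$(y/m-\lambda\theta)^\top(\tilde\theta-\theta)\le0,\qquad(y/m-\tilde\lambda\tilde\theta)^\top(\theta-\tilde\theta)\le0$$
gives $(\lambda-\tilde\lambda)\theta^\top(\tilde\theta-\theta)\ge\tilde\lambda\|\tilde\theta-\theta\|_2^2\ge0$. Hence
$$\|\tilde\theta-\theta\|_2^2\le\|\tilde\theta\|_2^2-\|\theta\|_2^2.$$
The increment variances of $g^\top\theta(\lambda)$ are thus bounded by those of Brownian motion at the times $\|\theta(\lambda)\|_2^2\le t^{-2}$. By the Sudakov–Fernique inequality, the expected supremum is at most $\sqrt{2/\pi}/t$. The supremum is $1/t$-Lipschitz in $g$, so Gaussian concentration completes the proof. ∎

**Lemma 7.** *Under the assumptions of Theorem 2, for each $l\in\mathcal A$, typically $\operatorname{sgn}\hat\beta_l=\operatorname{sgn}\beta_l^0$. In the linear model, this holds simultaneously for all $\lambda\in(0,\Lambda]$.*

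**Proof.** The assumptions imply $\tau_0>0$. Write $\theta=\theta^{(l)}$ and $\tilde\beta=\hat\beta^{(l)}$. By Lemmas 3, 5 and 6, typically
$$\|\theta\|_2\le C/\sqrt{\log n},\qquad|\xi^\top\theta|\le C(1+|\beta_l^0|),$$
uniformly in $\lambda$ in the linear model. Assume also (4) and the event of Lemma 1. By (b), it suffices to derive a contradiction from $\operatorname{sgn}(\beta_l^0)W_l\le1$. Under that inequality, (7) gives
$$|\beta_l^0|\,\varepsilon^\top\theta\le C(1+|\beta_l^0|). \tag{11}$$

*Linear model.* Let $h=\tilde\beta-\beta^0$, so that $Xh=\varepsilon-m\lambda\theta$. By (5) and the assumed inequality for $W_l$,
$$\theta^\top Xh\ge\|h_{\mathcal B}\|_1-\|h_{\mathcal A}\|_1\ge\|h\|_1-2\sqrt s\|h\|_2.$$
Taking inner products of $Xh=\varepsilon-m\lambda\theta$ with $\theta$ and with $Xh$, we obtain
$$\|h\|_1-2\sqrt s\|h\|_2\le\varepsilon^\top\theta\le C\sqrt{m/\log n}, \tag{12}$$
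$$\|Xh\|_2^2\le\|\varepsilon\|_2^2+4m\lambda\sqrt s\|h\|_2. \tag{13}$$
If $h$ is outside the cone of Lemma 1, then (12) and $s\log n=o(m)$ give $\|h\|_2\le C$. If it is inside, (13) and $\lambda\sqrt s\le1$ give the same bound. In particular, $|\beta_l^0|\le C$.

Now (4) and (12) yield
$$m/2\le\|\varepsilon\|_2^2=\varepsilon^\top Xh+m\lambda\varepsilon^\top\theta\le\big(C\sqrt{m\log n}+m\lambda\big)\varepsilon^\top\theta+o(m).$$
Thus $\varepsilon^\top\theta\ge c/(\Lambda+\sqrt{\log n/m})$. With (11), this contradicts the signal condition when $C_1$ is large.

*Logistic model.* Both $\varepsilon_i$ and $\theta_i$ have the sign of $2y_i-1$. Typically $\max_i|\eta_i|\le C\sqrt{\log n}$, so $\varepsilon_*:=\min_i|\varepsilon_i|\ge n^{-o(1)}$.

Put $M_i=(2y_i-1)x_i^\top\tilde\beta$, and let $M^+$ and $M^-$ be the averages of the positive and negative parts of the $M_i$. The quantity $|\theta_i|=\{m\lambda(1+e^{M_i})\}^{-1}$ decreases in $M_i$, and is at least $1/(2m\lambda)$ when $M_i\le0$. By (5) and Chebyshev's sum inequality,
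$$0\le\|\tilde\beta\|_1=\sum_i|\theta_i|M_i\le\|\theta\|_1M^+-M^-/(2\lambda).$$
Therefore $\|\tilde\beta\|_1\le\|\theta\|_1M^+$ and $M^-\le2\lambda\|\theta\|_1M^+$. On the other hand, (4) gives
$$\varepsilon_*M^+-M^-\le\varepsilon^\top X\tilde\beta/m\le C\sqrt{\log n/m}\,\|\tilde\beta\|_1.$$
If $M^+>0$, these inequalities imply
$$\|\theta\|_1\ge\frac{\varepsilon_*}{2\lambda+C\sqrt{\log n/m}}.$$
This also holds if $M^+=0$, since then $\|\theta\|_1\ge1/(2\lambda)$. Hence
$$\varepsilon^\top\theta\ge\varepsilon_*\|\theta\|_1\ge\frac{n^{-o(1)}}{\Lambda+m^{-1/2}}.$$
As $|\beta_l^0|\le\kappa$, (11) again contradicts the signal condition. ∎

**Proof of Theorem 2.** Choose $\tau<\tau_0$ with $\tau R_-^2>\nu$, and put $t=\sqrt{2\tau\log n}$. Let $j\in\mathcal B$ maximize $R_j^-$, and let $u$ be the sign of $\sum_{l\in\mathcal A}\gamma_{jl}\operatorname{sgn}\beta_l^0$. For subset $k$, call $\lambda$ *admissible* if $\lambda\in(0,\Lambda]$ in case (i), or if $\lambda=\lambda_k$ in case (ii).

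Let $\mathcal E$ be the event that, in every subset, the inclusion of Lemma 5 holds and $\hat\beta^{(j)}$ has the correct signs on $\mathcal A$ for all admissible $\lambda$. This event depends only on $(X_{-j},y)$. Lemma 5 and Lemma 7, the latter applied with column $j$ deleted, give $P(\mathcal E)\to1$.

On $\mathcal E$, (5) and (6) imply $ua_j\ge1+\omega_jR_j^-$ in every subset. By (b), $u\hat\beta_j\le0$ is then possible only if
$$-u\,g_j^\top\theta^{(j)}\ge R_j^-.$$
Use Lemma 6 in case (i) and the normal tail bound in case (ii). Given $(X_{-j},y)$ in $\mathcal E$, the probability that this occurs for some admissible $\lambda$ is at most
$$\exp\{-(tR_j^--1)^2/2\}\le n^{-\tau R_-^2+o(1)}.$$
Let $U$ count the subsets in which $u\hat\beta_j\le0$ for some admissible $\lambda$. Markov's inequality gives
$$P(U\ge K-w)\le P(\mathcal E^c)+n^{\nu-\tau R_-^2+o(1)}\to0.$$
When $U<K-w$, variable $j$ receives more than $w$ votes. ∎

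**Proof of Theorem 3.** Apply the preceding proof with $w=K-1$. Under $\beta^0$, with probability tending to one, $u\hat\beta_{k,j}>0$ for every $k$.

Generate the data under $\beta^1$ from the same design and errors. On the event just described, $\hat\beta_k+uHe_j$ has the same signs as $\hat\beta_k$. Its residual for the new response equals the old residual. It therefore satisfies the LASSO optimality conditions for the new response.

When the design has a density, almost surely the linear LASSO solution is unique for all responses and all $\lambda>0$ (Tibshirani, 2013). The two values of $T$ thus coincide with probability tending to one, on an event that does not depend on $H$. Both assertions follow. ∎

**Proof of Corollary 1.** Part (i) follows from Theorem 1, since $R_+\le R$.

For the other parts, let $j$ attain $R(\Sigma)$. Let $d\to\infty$ slowly enough that $d+1\le\min(s_n,d_n^{-2},\log n)$. Take $\mathcal A$ to index the $d$ largest $|\gamma_{jl}|$. For $l\in\mathcal A$, set $\beta_l^0=\pm(d+1)^{-1/2}$, choosing the sign so that $\gamma_{jl}\beta_l^0\ge0$.

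Then $\beta^0\in\mathcal P_n$, and Condition 4 gives $R_j^-\to R$. The signal assumptions of Theorem 2 hold with $\Lambda=n^{-c}$, which proves (ii). For (iii), apply Theorem 3 with $H=(d+1)^{-1/2}$, so that $\beta^1\in\mathcal P_n$ as well. ∎
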